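# The Sample Complexity of In-Context Sparse Retrieval Grows as the 3/2 Power of the Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *tokenized sparse regression*, a model of in-context learning (ICL) due to Abernethy, Agarwal, Marinov and Warmuth, in which the label is the sum of $s$ hidden positions among $m$ tokens. They state that $O(s\log(m/\epsilon)/\epsilon)$ examples give expected absolute error $O(\epsilon)$. We show that no learner has this guarantee, and that the correct exponent of $s$ is $3/2$. For tokens in $[0,1]$ and $\epsilon\le\sqrt s$, the minimax sample complexity is $s^{3/2}\log(m/s)/\epsilon$, up to a factor $(\log s)^{1/4+o(1)}$. For $\epsilon$ slightly above $\sqrt s$ and beyond, it is $\Theta(s^2\log(m/s)/\epsilon^2)$. The lower bounds are unconditional and use only Boolean tokens, so they hold for transformers of any size with any embedding. The main step is to construct nearly $s\log(m/s)$ inputs whose labels can each be set to either of two exact values, more than $\sqrt s$ apart, without changing any of the other labels.

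## 1 Introduction

Much of the theory of ICL, beginning with Garg et al. [11], asks how many examples a transformer needs to learn a simple function from its prompt. Abernethy et al. [1] proposed a family of tasks meant to capture the extraction and combination of tokens. Each input has $m$ tokens, and the label is the sum of the tokens at $s$ unknown positions. They state that $O(s\log(m/\epsilon)/\epsilon)$ examples suffice for absolute error $2\epsilon$ under an arbitrary input distribution, and they close by asking when ICL is sample-optimal. This calls for knowing the optimum: *how many examples does sparse retrieval actually require?*

Standard arguments leave a wide range. There are $\binom ms$ hypotheses, so after $n$ examples a consistent one errs with probability about $s\log(m/s)/n$. An error may be as small as $1$ or as large as $s$, which places the exponent of $s$ between $1$ and $2$.

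The obstacle to a lower bound is that the labels are exact. A label that fluctuates by $\sqrt s$ typically reveals about $\frac12\log s$ bits through its low-order digits, and the target contains only $O(s\log(m/s))$ bits. Lower bounds from fat-shattering [4] or from noisy sparse regression [15] rely on noise to hide those digits. In on-line learning with real coefficients [7, 14], one can instead solve a linear system to prescribe the labels. Here there is no noise, the coefficients are $0$ or $1$, and we want to prescribe many more than $s$ labels. Appendix A discusses earlier work further.

**Our Contributions.** We determine the sample complexity up to a factor that depends only on $s$ and is smaller than $\sqrt{\log s}$ for large $s$.

- **A lower bound for every learner.** Small absolute error $\epsilon$ requires $s^{3/2-o(1)}\log(m/s)/\epsilon$ examples, even for Boolean tokens and a known input distribution. This refutes the $s$-sparse guarantee of [1].
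- **A nearly matching learner.** $O(s^{3/2}\log(m/s)/\epsilon)$ examples suffice, even for real tokens and real coefficients in $[0,1]$.
- **A guarantee for consistent hypotheses.** The estimator of [1] attains the exponent $3/2$, so it is optimal up to logarithmic factors.
- **The frequency of large errors.** We determine, up to constants, the minimax probability of an error larger than $\gamma$, for $\gamma$ outside a polylogarithmic window around $\sqrt s$. Predicting to within $c\sqrt{s/\log s}$ turns out to need as many examples, up to a constant, as predicting exactly.

## 2 Problem Setting and Notation

Fix integers $s\ge1$ and $m\ge 2s$. Logarithms written $\log$ have base $2$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,
$$\ell=\log(m/s),\qquad \lambda=\big(\log(4s)\,\log\log(4s)\big)^{1/4}.$$

**Definition 1 (Tokenized sparse regression [1]).** Let $\mathcal F$ be the class of functions $f_S(x)=\sum_{j\in S}x_j$ with $S\subseteq[m]$ and $|S|=s$. A *task* is a target $f^\star\in\mathcal F$ together with a distribution $\mathcal D$ on $[0,1]^m$. The prompt consists of $n\geq1$ examples $(x_i,y_i)$, with $x_i\sim\mathcal D$ independent and $y_i=f^\star(x_i)$, followed by an independent query $x\sim\mathcal D$.

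The unit range of the tokens is implicit in [1], where a token is embedded into one of $\lceil1/\epsilon\rceil$ buckets.

A *learner* is any map, possibly randomized, from the examples to a predictor $\hat f:[0,1]^m\to\mathbb R$. Every transformer is a learner. The $s$-sparse mechanism of [1] embeds a label as the sum of the embeddings of the selected tokens. On Boolean inputs this sum is a function of $y_i$, so our lower bounds cover that mechanism too.

We consider the minimax quantities
$$R_n=\inf_{\text{learner}}\ \sup_{f^\star,\mathcal D}\ \mathbb E|\hat f(x)-f^\star(x)|,\qquad 
P_n(\gamma)=\inf_{\text{learner}}\ \sup_{f^\star,\mathcal D}\ \Pr\big(|\hat f(x)-f^\star(x)|>\gamma\big).$$

## 3 An Overview of Results

### 3.1 Absolute error

**Theorem 1 (Lower bound).** *For all $s,m,n$ there is a distribution $\mathcal D$ on $\{0,1\}^m$ with the following property. For every learner there is an $f^\star\in\mathcal F$ such that, with probability at least $1/4$ over the examples and the learner's randomness,*
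$$\mathbb E_{x\sim\mathcal D}|\hat f(x)-f^\star(x)|\ \ge\ c\,\min\Big\{s,\ \ s\sqrt{\frac\ell n},\ \ \frac{s^{3/2}\ell}{\lambda n}\Big\}.$$

**Theorem 2 (Upper bound).** *For all $s,m,n$,*
$$R_n\ \le\ \min\Big\{s,\ \ s\sqrt{\frac\ell n},\ \ \frac{3s^{3/2}\ell}{n}\Big\}.$$
*The same bound holds if the target may be $\langle\beta,x\rangle$ for any $\beta\in[0,1]^m$ with at most $s$ nonzero entries.*

Let $n(\epsilon)$ be the least $n$ with $R_n\le\epsilon$. For $0<\epsilon\le cs$, the two theorems give
$$c\,\ell\,\min\Big\{\frac{s^{3/2}}{\lambda\epsilon},\frac{s^2}{\epsilon^2}\Big\}\ \le\ n(\epsilon)\ \le\ C\,\ell\,\min\Big\{\frac{s^{3/2}}{\epsilon},\frac{s^2}{\epsilon^2}\Big\}.$$
The two sides differ by $O(\lambda)$, uniformly in $m$ and $\epsilon$. They differ by only a constant when $\epsilon\ge\lambda\sqrt s$.

To compare with [1], take $m=2s$ and fix $\epsilon$. Theorems 4 and 6 of [1] promise error $2\epsilon$ from $O(s\log s)$ examples. At that sample size, Theorem 1 forces error $s^{1/2-o(1)}$ with probability at least $1/4$. The last step of the proof in [1] replaces $\epsilon$ by $\epsilon/s$ without changing the stated sample size, and Theorem 1 shows that no other argument can recover the statement. Our results do not conflict with the $1$-sparse guarantee of [1].

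Normalizing the labels does not make the exponent $1$ either. If the label is the average of the selected tokens, rescaling shows that the sample complexity is $\ell\min\{\sqrt s/\epsilon,\,1/\epsilon^2\}$, up to a factor $O(\lambda)$.

The estimator of [1] is nevertheless a good one. Call $f(x)=x_{j_1}+\dots+x_{j_s}$, with $(j_1,\dots,j_s)\in[m]^s$, *$\epsilon$-consistent* if $|f(x_i)-y_i|\le\epsilon$ for all $i\le n$.

**Theorem 3 (Consistent hypotheses).** *Fix a task, $\epsilon\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\epsilon$-consistent $f$ satisfies*
$$\mathbb E_{x\sim\mathcal D}|f(x)-f^\star(x)|\ \le\ \epsilon+C\,\frac{s^{3/2}\sqrt{\ln(8n)}\,\ln m+s\ln(2/\delta)}{n}.$$

### 3.2 Errors of a given size

**Theorem 4 (Frequency of large errors).** *For $0\le\gamma\le s/3$,*
$$P_n(\gamma)\ \le\ \min\Big\{1,\ \frac{4s\ell}{n},\ \frac{s^2\ell}{\gamma^2n}\Big\}.$$
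*This bound is tight up to an absolute constant, even for Boolean tokens, whenever $\gamma\le c\sqrt{s/\log(4s)}$ or $\gamma\ge\lambda\sqrt s$.*

This explains the exponent $3/2$. Counting hypotheses correctly predicts how often a learner errs, namely with probability about $s\ell/n$. Errors of size close to $\sqrt s$ can be forced at that frequency, while much larger errors can be made rare.

## 4 Constructing Hard Retrieval Tasks

Our lower bounds come from the following object.

**Definition 2 (Cube).** A matrix $X\in\{0,1\}^{d\times w}$ is a *cube* of dimension $d$, width $w$ and gap $\Delta>0$ if, for some $b\in\mathbb R^d$,
$$b+\Delta\{0,1\}^d\ \subseteq\ \{X\beta:\beta\in\{0,1\}^w\}.$$

On the targets that realize a cube, each label carries exactly one bit and says nothing about the other labels. A sparse target can encode $\lfloor\ell\rfloor$ independent copies of a cube of width $s$, which gives the next lemma. All proofs for this section are in Appendix B.

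**Lemma 1.** *Suppose there is a cube of dimension $d$, gap $\Delta$ and width at most $s$. Then there is a distribution $\mathcal D$ on $\{0,1\}^m$ such that, for every learner, some $f^\star\in\mathcal F$ satisfies the following with probability at least $1/4$:*
$$\Pr_{x\sim\mathcal D}\big(|\hat f(x)-f^\star(x)|\ge\Delta/2\big)\ \ge\ \frac14\min\Big\{1,\frac{d\ell}{8n}\Big\}.$$

We therefore want to make $d\Delta$ large at width $s$. The identity matrix and a single row of ones both give only $d\Delta=s$.

**Rounding through the Hadamard transform.** Let $r\ge2$ be even and $N=2^r$. Write $H_j=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)^{\otimes j}$, and define the $N\times N$ matrices
$$B_j=I_{2^{r-j}}\otimes H_j,\qquad 0\le j\le r.$$
For $\sigma\in\{0,1\}^N$, the vector $\sqrt N\sigma$ is a combination of the columns of $B_r$ whose coefficients have mean square at most $1$. These coefficients are not integers. We round them, correct the rounding error with columns of $B_{r-1}$, round again, and continue. The process ends exactly at any level whose lattice contains the vector.

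**Lemma 2.** *Let $0\le k<r$, and let $Q$ be a positive integer. If $v\in B_k\mathbb Z^N$ and $\|B_r^{-1}v\|_\infty\le Q$, then*
$$v=\sum_{j=k}^rB_ja_j$$
*for integer vectors $a_j$ with $\|a_r\|_\infty\le Q$ and $\|a_j\|_\infty\le1$ for $j<r$.*

**Stopping early.** Each level costs $O(N)$ columns. Descending all the way to $B_0=I$ would lose a factor $\sqrt{\log s}$ in Theorem 1. However, the exponents of $2$ in the Smith normal form of $H_k$ are binomially distributed, so they concentrate near $k/2$. After only about $\sqrt{r\log r}$ levels, divisibility by $\sqrt N=2^{r/2}$ already implies almost all the congruences that define the lattice.

**Lemma 3.** *Let $\rho=\lceil\sqrt{2r\ln(4r)}\rceil$ and $k=\max\{0,r-\rho\}$. The set $\sqrt N\,\mathbb Z^N$ meets at most $2^{N/4}$ cosets of $B_k\mathbb Z^N$.*

The pigeonhole principle enforces the remaining congruences on a large set of vectors $\sigma$. The Sauer–Shelah lemma then extracts a full cube.

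**Proposition 1.** *For every real $\alpha$ with $1\le\alpha\le\max\{1,s/\lambda^2\}$, there is a cube of width at most $s$, dimension at least $c\alpha$, and gap at least $s/\sqrt\alpha$.*

At the largest $\alpha$, the product of dimension and gap is at least $cs^{3/2}/\lambda$.

**Cubes of linear dimension.** For small $\gamma$ in Theorem 4, we can afford no loss in the dimension. We use a low-rank matrix of the form $qI+E$, where $E$ has bounded entries. On a large set of Boolean vectors, multiplication by the low-rank matrix is constant. On that set, $E$ acts as $-qI$ plus a constant, although its entries are far smaller than $q$.

**Proposition 2.** *There is a cube of width at most $s$, dimension at least $cs$, and gap at least $c\sqrt{s/\log(4s)}$.*

## 5 Learning at a Nearly Optimal Rate

We combine two on-line predictors. A version of the halving algorithm is rarely wrong, but its errors may be large. Exponentiated gradient may be wrong in every round, but its total squared error is small. Clipping the first prediction to within $O(\sqrt s)$ of the second keeps both advantages.

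**Lemma 4.** *There are deterministic on-line algorithms with predictions $h_t$, $g_t$ and $\hat y_t$, each made from $x_t$ and the earlier examples, with the following property. Let $\beta\in[0,1]^m$ have at most $s$ nonzero entries. Then for every sequence $x_t\in[0,1]^m$ with labels $y_t=\langle\beta,x_t\rangle$,*
$$\sum_t\mathbf 1\{h_t\ne y_t\}\le4s\ell,\qquad \sum_t(g_t-y_t)^2\le s^2\ell,\qquad \sum_t|\hat y_t-y_t|\le3s^{3/2}\ell .$$

An on-line-to-batch conversion gives the upper bounds in Theorems 2 and 4.

For Theorem 3, observe that a sum of $s$ tokens can be approximated to within $\tau$ by sampling about $s^2/\tau^2$ of them. When $\tau\gg\sqrt s$, there are far fewer such approximations than hypotheses. We apply a union bound to the approximations at each scale and sum over the scales. The proofs are in Appendix C.

## 6 Conclusion

For small absolute error, the number of examples needed for sparse retrieval grows as $s^{3/2}$ up to logarithmic factors, whatever the architecture.

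Two questions remain. First, we have not removed the factor $\lambda$. Cubes of width $s$, dimension $\Omega(s)$ and gap $\Omega(\sqrt s)$ would remove it, and we do not know whether they exist. Second, our learner for small $\epsilon$ enumerates all supports. We make no claim that a small transformer attains its rate.

## Appendix A: Related Work

Fat-shattering does not give lower bounds for noiseless regression, because one exact label can identify the target [4]. Simon [18] obtained lower bounds from exact shattering, measured by what is now called the scaled Natarajan dimension, and Attias et al. [3] characterize learnability in this setting. Our cubes witness Simon's dimension for $\mathcal F$. Lemma 1 combines the usual lower bound argument with the block encoding used for the VC dimension of sparse disjunctions [13]. The new content of our lower bounds lies in Propositions 1 and 2.

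The closest work on absolute error is that of Bernstein [7]. For on-line learning of linear functions without sparsity, he showed that algorithms optimal for squared error can perform poorly in absolute error, and he gave optimal or nearly optimal replacements. Lemma 4 is a sparse counterpart, assembled from halving [13] and the relative entropy analysis of [12, 14].

Hadamard matrices are a standard source of hard instances in that literature. With real coefficients they readily give a lower bound of order $s^{3/2}/n$ for $n\ge s$. That argument does not apply to Boolean tokens with Boolean coefficients, and it does not yield the factor $\log(m/s)$. Work on minimax rates [15] and on efficient algorithms [8, 9] for sparse regression concerns squared error. We know of no earlier bound that determines the exponent of $s$ in $R_n$.

Several tools in our proofs are borrowed. Applying the pigeonhole principle to rounded linear forms comes from discrepancy theory [6, 19]. The diagonalization in Lemma 3 is classical and underlies the Barnes–Wall lattices [5]. Alman and Williams [2] use binomial concentration in a related way to prove that the Walsh–Hadamard matrix is not rigid. The incidence matrix in Proposition 2 is the one used by DeVore [10]. The sampling argument for Theorem 3 follows Schapire et al. [17].

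## Appendix B: Proofs of the Lower Bounds

The Sauer–Shelah lemma [16] states that a subset of $\{0,1\}^N$ with more than $\sum_{i\le j}\binom Ni$ elements projects onto all of $\{0,1\}^I$ for some $I$ with $|I|>j$. Since $\sum_{i\le N/10}\binom Ni\le2^{0.47N}$, we obtain the following.

**Fact.** *If $\Sigma\subseteq\{0,1\}^N$ and $|\Sigma|\ge2^{N/2}$, then $\Sigma$ projects onto $\{0,1\}^I$ for some $I\subseteq[N]$ with $|I|>N/10$.*

### B.1 From cubes to tasks

*Proof of Lemma 1.* Pad the cube $X$ with zero columns so that its width is $s$. Let $t=\lfloor\ell\rfloor\ge\ell/2$. Index $s2^t\le m$ of the token positions by pairs $(j,u)\in[s]\times\{0,1\}^t$. For $a\in[t]$ and $i\in[d]$, define a Boolean input by
$$x^{a,i}_{(j,u)}=X_{ij}\,u_a,$$
with zeros in all remaining positions.

Given $\sigma\in\{0,1\}^{t\times d}$, choose $\beta^1,\dots,\beta^t\in\{0,1\}^s$ with $(X\beta^a)_i=b_i+\Delta\sigma_{a,i}$. Put
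$$S(\sigma)=\big\{\big(j,(\beta^1_j,\dots,\beta^t_j)\big):j\in[s]\big\}.$$
Then $|S(\sigma)|=s$, and
$$f_{S(\sigma)}(x^{a,i})=\sum_jX_{ij}\beta^a_j=b_i+\Delta\sigma_{a,i}.$$
In particular, these $M=td$ inputs are distinct and nonzero.

Let $\mu=\min\{1,M/(4n)\}$. Let $\mathcal D$ give mass $\mu/M$ to each of the $M$ inputs and the remaining mass to the zero vector. Draw $\sigma$ uniformly and take $f^\star=f_{S(\sigma)}$.

The expected number of the $M$ inputs that appear among the examples is at most $n\mu\le M/4$. By Markov's inequality, with probability at least $1/2$, at least $M/2$ of them are unseen.

Condition on such a sample and on the learner's randomness. The bits of $\sigma$ at unseen inputs remain independent and uniform. At each unseen input, at least one of the two possible labels is at distance at least $\Delta/2$ from the prediction. With conditional probability at least $1/2$, the learner therefore errs by at least $\Delta/2$ on at least half of the unseen inputs. These inputs have total mass at least $\mu/4$.

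This event has overall probability at least $1/4$, so it has probability at least $1/4$ for some fixed $\sigma$. Finally, $\mu\ge\min\{1,d\ell/(8n)\}$. ∎

### B.2 The Hadamard construction

*Proof of Lemma 2.* For $0\le j<r$, let $G_j=I_{2^{r-j-1}}\otimes H_1\otimes I_{2^j}$. Then $B_{j+1}=B_jG_j$, and every row of $G_j$ has two nonzero entries, each equal to $\pm1$.

Set $\theta_r=B_r^{-1}v$. For $j=r,\dots,k+1$, obtain $a_j$ by rounding each entry of $\theta_j$ to a nearest integer, and set
$$\theta_{j-1}=G_{j-1}(\theta_j-a_j).$$
Then $\|\theta_{j-1}\|_\infty\le1$ and $B_j\theta_j=B_ja_j+B_{j-1}\theta_{j-1}$. Hence
$$B_k\theta_k=v-\sum_{j>k}B_ja_j.$$
The right side lies in $B_k\mathbb Z^N$, because $B_j\mathbb Z^N\subseteq B_k\mathbb Z^N$ for $j\ge k$. Since $B_k$ is invertible, $\theta_k$ is an integer vector, and we take $a_k=\theta_k$. The norm bounds follow because rounding preserves an integer bound on absolute values. ∎

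*Proof of Lemma 3.* If $k=0$, then $B_k=I$ and there is one coset. Otherwise $k=r-\rho\geq 1$. Take Kronecker powers of
$$\begin{pmatrix}1&1\\1&-1\end{pmatrix}=\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&0\\0&2\end{pmatrix}\begin{pmatrix}1&1\\0&-1\end{pmatrix}.$$
This gives $B_k=UDV$, where $U,V$ are integer matrices of determinant $\pm1$ and $D=\operatorname{diag}(2^{e_1},\dots,2^{e_N})$. For a uniformly random index $i$, the exponent $e_i$ has distribution $\mathrm{Bin}(k,1/2)$.

The map $U^{-1}$ preserves $\sqrt N\,\mathbb Z^N$ and sends $B_k\mathbb Z^N$ to $D\mathbb Z^N$. The number of cosets is therefore $\prod_i2^{(e_i-r/2)_+}$. By Hoeffding's inequality,
$$\Pr_i(e_i\ge r/2)=\Pr_i(e_i-k/2\ge\rho/2)\le\exp\Big(-\frac{\rho^2}{2k}\Big)\le\frac1{4r}.$$
Since $e_i\le r$, it follows that $\sum_i(e_i-r/2)_+\le N/4$. ∎

**Lemma 5.** *With $r,N,\rho$ as above, for every integer $T\ge\rho$ there is a cube of dimension greater than $N/10$, gap $T\sqrt N$, and width at most $68NT$.*

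*Proof.* Let $\Delta=T\sqrt N$, and let $k$ be as in Lemma 3.

*Step 1: a large set of compatible vectors.* For $\sigma\in\{0,1\}^N$, let $z(\sigma)$ be the entrywise rounding of $H_r\sigma/(16\sqrt N)$ to nearest integers. A nearest integer to a real number $u$ has absolute value at most $4u^2$. Since $\|H_r\sigma\|_2^2\le N^2$, we get $\|z(\sigma)\|_1\le N/64$. The number of integer vectors satisfying this bound is at most
$$\sum_{z\in\mathbb Z^N}64^{\,N/64-\|z\|_1}=64^{N/64}\Big(\frac{65}{63}\Big)^N\le2^{N/4}.$$
By Lemma 3, the coset of $\Delta\sigma$ modulo $B_k\mathbb Z^N$ also takes at most $2^{N/4}$ values. So both $z(\sigma)$ and this coset are constant on some $\Sigma\subseteq\{0,1\}^N$ with $|\Sigma|\ge2^{N/2}$.

*Step 2: exact integer representations.* Fix $\sigma_0\in\Sigma$. For $\sigma\in\Sigma$, the vector $v=\Delta(\sigma-\sigma_0)$ lies in $B_k\mathbb Z^N$. Since $z(\sigma)=z(\sigma_0)$ and $B_r^{-1}=H_r/N$,
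$$\|B_r^{-1}v\|_\infty\le\frac{\Delta\cdot16\sqrt N}{N}=16T.$$
By Lemma 2, $v$ is an integer combination of a fixed list of vectors in $\{0,\pm1\}^N$. The list has $N$ vectors whose coefficients lie in $[-16T,16T]$, and at most $\rho N$ vectors whose coefficients lie in $[-1,1]$.

*Step 3: Boolean columns and coefficients.* Write a vector of the list as $\phi=\phi^+-\phi^-$, with $\phi^\pm$ Boolean. For an integer $a\in[-Q,Q]$,
$$a\phi=(Q+a)\phi^++(Q-a)\phi^--Q(\phi^++\phi^-).$$
Up to a shift that does not depend on $a$, this is a subset sum of $2Q$ copies of $\phi^+$ and $2Q$ copies of $\phi^-$. Collect these copies, for all vectors of the list, as the columns of a Boolean matrix $X$. Its width is at most $64NT+4\rho N\le68NT$.

There is now a fixed $b$ such that, for every $\sigma\in\Sigma$, the vector $b+\Delta\sigma$ is a subset sum of the columns of $X$. Keep only the rows in the set $I$ supplied by the Fact. ∎

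*Proof of Proposition 1.* Let $K=136^2$. If $\alpha<4K$, use a single row of $s$ ones, which has dimension $1$ and gap $s$.

Otherwise $\alpha\le s/\lambda^2$. Let $N=2^r$ be the largest power of $4$ not exceeding $\alpha/K$, so that $4\le N\le s$. With $L=\log(4s)\ge2$, we have $r\le L$ and
$$2r\ln(4r)\le2L\ln(L^3)\le5\lambda^4.$$
Hence $\rho\le4\lambda^2$, and $68N\rho\le272\alpha\lambda^2/K\le s$.

Thus $T=\lfloor s/(68N)\rfloor$ satisfies $T\ge\rho$ and $T\ge s/(136N)$. Lemma 5 gives a cube of width at most $s$ and dimension greater than $N/10\ge\alpha/(40K)$. Its gap is at least $s/(136\sqrt N)\ge s/\sqrt\alpha$. ∎

### B.3 The low-rank construction

*Proof of Proposition 2.* For $s$ below any fixed constant, the identity matrix suffices. For large $s$, let $N=\lfloor s/2\rfloor$ and
$$q_0=\sqrt{\frac{N}{2\log(N+1)}}.$$
By Bertrand's postulate there is a prime $q\in[q_0/2,q_0]$. Since $s$ is large, $q\ge3$ and $q^3\ge N$.

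Choose $N$ distinct polynomials of degree at most $2$ over $\mathbb F_q$. Let the columns of $A\in\{0,1\}^{q^2\times N}$ be the indicator vectors of their graphs. Two distinct graphs share at most two points, so
$$A^\top A=qI+E,\qquad E\in\{0,1,2\}^{N\times N}.$$

As $\sigma$ ranges over $\{0,1\}^N$, the vector $A\sigma$ takes at most $(N+1)^{q^2}\le2^{N/2}$ values. It therefore equals a fixed vector $u$ on a set $\Sigma$ of size at least $2^{N/2}$. For $\sigma\in\Sigma$,
$$E\sigma=(A^\top u-q\mathbf 1)+q(\mathbf 1-\sigma).$$

Write $E=E_1+E_2$ with $E_1,E_2$ Boolean, and put $X=[E_1\ E_2]$. This matrix has width $2N\le s$, and $X\binom\sigma\sigma=E\sigma$. Keeping the rows supplied by the Fact gives a cube of dimension greater than $N/10$ and gap $q$. ∎

### B.4 Completing the lower bounds

*Proof of Theorem 1.* Let $\alpha$ be the point of $[1,\max\{1,s/\lambda^2\}]$ nearest to $n/\ell$. By Proposition 1 and Lemma 1, with probability at least $1/4$ the absolute error is at least
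$$c\,\frac{s}{\sqrt\alpha}\min\Big\{1,\frac{\alpha\ell}n\Big\}.$$
If $n/\ell<1$, this equals $cs$. If $\alpha=n/\ell$, it equals $cs\sqrt{\ell/n}$. In the remaining case, $s/\lambda^2\le\alpha<n/\ell$, and it equals $cs\sqrt\alpha\,\ell/n\ge cs^{3/2}\ell/(\lambda n)$. ∎

*Proof of the lower bounds in Theorem 4.* Suppose $\gamma\le c\sqrt{s/\log(4s)}$ with $c$ small enough. The cube of Proposition 2 then has gap greater than $2\gamma$, so Lemma 1 gives $P_n(\gamma)\ge c\min\{1,s\ell/n\}$.

Suppose instead that $\lambda\sqrt s\le\gamma\le s/3$. Apply Proposition 1 with $\alpha=s^2/(9\gamma^2)\in[1,s/\lambda^2]$. The gap is at least $3\gamma$, so Lemma 1 gives $P_n(\gamma)\ge c\min\{1,s^2\ell/(\gamma^2n)\}$. ∎

## Appendix C: Proofs of the Upper Bounds

### C.1 The on-line learners

*Proof of Lemma 4.* We construct the three predictors in turn.

*Halving.* For each $s$-element set $S\subseteq[m]$, let $V_S\subseteq\mathbb R^S$ be the affine set of coefficient vectors that fit all earlier examples exactly. Give $S$ weight $2^{\dim V_S}$, or weight $0$ if $V_S$ is empty. If $V_S$ is nonempty and all its vectors make the same prediction on $x_t$, then $S$ votes for that prediction. Let $h_t$ be a value receiving the largest total weight, or $0$ if no set votes.

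After $y_t$ is revealed, each nonempty $V_S$ that did not vote loses one dimension, so its weight halves. If $h_t\ne y_t$, the voters also lose at least half of their total weight. Thus the total weight never increases, and it is at least halved by each mistake. It starts at $2^s\binom ms$ and remains at least $1$. The number of mistakes is at most $s+s\log(em/s)\le4s\ell$.

*Exponentiated gradient.* Add a coordinate $x_{t,0}=0$. Define a probability vector $u$ by $u_0=1-\|\beta\|_1/s$ and $u_j=\beta_j/s$ for $j\in[m]$. Start from $w_{1,0}=1/2$ and $w_{1,j}=1/(2m)$, so that $\mathrm{KL}(u\|w_1)\le\ln(2m/s)\le2\ell$.

Predict $g_t=s\langle w_t,x_t\rangle$. With $\xi_t=(y_t-g_t)/s$, update $w_{t+1,j}\propto w_{t,j}e^{4\xi_tx_{t,j}}$. By Hoeffding's lemma,
$$\mathrm{KL}(u\|w_t)-\mathrm{KL}(u\|w_{t+1})=4\xi_t\langle u,x_t\rangle-\ln\sum_jw_{t,j}e^{4\xi_tx_{t,j}}\ \ge\ 4\xi_t^2-2\xi_t^2.$$
Summing over $t$ gives $\sum_t\xi_t^2\le\ell$, which is the second bound.

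*Clipping.* Let $\tau=\sqrt{s/32}$, and let $\hat y_t$ be the point of $[g_t-\tau,g_t+\tau]$ nearest to $h_t$. We use the inequality $|z|\le\tau+z^2/(4\tau)$. If $h_t=y_t$, then
$$|\hat y_t-y_t|=(|g_t-y_t|-\tau)_+\le\frac{(g_t-y_t)^2}{4\tau}.$$
Otherwise,
$$|\hat y_t-y_t|\le\tau+|g_t-y_t|\le2\tau+\frac{(g_t-y_t)^2}{4\tau}.$$
The total is at most $8\tau s\ell+s^2\ell/(4\tau)=2\sqrt2\,s^{3/2}\ell$. ∎

*Proof of Theorem 2 and of the upper bound in Theorem 4.* Given an on-line algorithm, choose $t$ uniformly from $[n]$, run the algorithm on the first $t-1$ examples, and predict on the query. The expected loss is $1/n$ times the algorithm's expected total loss on $n$ independent examples.

Applied to $\hat y_t$, this gives $R_n\le3s^{3/2}\ell/n$. Applied to $h_t$, it gives $P_n(\gamma)\le4s\ell/n$. Applied to $g_t$, it gives expected squared error at most $s^2\ell/n$. Hence $R_n\le s\sqrt{\ell/n}$ by Jensen's inequality, and $P_n(\gamma)\le s^2\ell/(\gamma^2n)$ by Markov's inequality. Finally, predicting $0$ gives $R_n\le s$. ∎

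### C.2 Proof of Theorem 3

For a hypothesis $f$, put $Z_f(x)=(|f(x)-f^\star(x)|-\epsilon)_+\in[0,s]$. It suffices to bound $\mathbb E Z_f$. Let $\Lambda=\ln(8n)$ and $\tau_j=s2^{-j}$. For $j\ge1$, let $k_j=\lceil2\cdot4^j\Lambda\rceil$, and for $J\in[m]^{k_j}$ define
$$f_J(x)=\frac s{k_j}\sum_{i=1}^{k_j}x_{J_i},\qquad A_J=\{x:|f_J(x)-f^\star(x)|>\epsilon+\tau_j/2\}.$$

A fixed set of mass $p$ contains no example with probability at most $e^{-np}$. By a union bound, with probability at least $1-\delta$ both of the following hold.

1. Every $\epsilon$-consistent $f$ has $\Pr_x(Z_f>0)\le p_0:=\big(s\ln m+\ln(2/\delta)\big)/n$.
2. For every $j\ge1$ and $J\in[m]^{k_j}$, if $A_J$ contains no example, then $\mathcal D(A_J)\le p_j:=\big(k_j\ln m+\ln(2^{j+1}/\delta)\big)/n$.

Assume both. Fix an $\epsilon$-consistent $f$ and an index $j\ge1$. Draw the entries of $J$ independently and uniformly from the list of $s$ indices defining $f$. For every $x$, Hoeffding's inequality gives
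$$\Pr_J\big(|f_J(x)-f(x)|\ge\tau_j/2\big)\le2\exp(-k_j4^{-j}/2)\le\frac1{4n}.$$
Consequently $A_J$ contains no example with probability at least $3/4$. Also, any fixed $x$ with $Z_f(x)>\tau_j$ lies in $A_J$ with probability at least $3/4$. Both events hold together with probability at least $1/2$. Averaging over $x$ gives
$$\tfrac12\Pr_x(Z_f>\tau_j)\ \le\ \mathbb E_J\big[\mathcal D(A_J)\,\mathbf 1\{A_J\text{ contains no example}\}\big]\ \le\ p_j.$$

Integrating the tail of $Z_f$, we obtain, for every integer $j_0\ge0$,
$$\mathbb E Z_f\le\tau_{j_0}p_0+2\sum_{j=1}^{j_0}\tau_jp_j .$$
Take $j_0$ to be the largest nonnegative integer with $4^{j_0}\le s/\Lambda$, or $0$ if there is none. In both cases $\tau_{j_0}\le\min\{s,2\sqrt{s\Lambda}\}$, so
$$\tau_{j_0}p_0\le\frac{2s^{3/2}\sqrt\Lambda\,\ln m+s\ln(2/\delta)}{n}.$$
The remaining sum is empty if $j_0=0$. Otherwise it is at most
$$\frac{Cs\big(2^{j_0}\Lambda\ln m+\ln(2/\delta)\big)}n\ \le\ C\,\frac{s^{3/2}\sqrt\Lambda\,\ln m+s\ln(2/\delta)}{n}.$$
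Adding the two bounds proves the theorem. ∎
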